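\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\RRM}{\mathrm{RRM}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{Random Reshuffling with Momentum Can Converge to Maximizers:\\ A Sharp Curvature Threshold for Lipschitz Smooth Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

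\begin{document}
\maketitle

\begin{abstract}
Qiu, Ma, and Milzarek proved last-iterate convergence of random reshuffling with momentum ($\RRM$) to a stationary point for definable finite sums with $L$-smooth components. They proposed to strengthen this to convergence to a local minimizer. We show that their assumptions do not allow this, and we determine how concave the objective can be at the limit. Suppose that the objective $f:\R^d\to\R$ is $C^2$, the initial point has a density, and the step sizes are small, vanishing, and not summable. Under uniform reshuffling, any limit $x^*$ almost surely satisfies $\frac1d\tr\nabla^2f(x^*)>-\kappa_*L$, where $\kappa_*=0.6266\ldots$ solves $\kappa=(1-\kappa)\log\frac2{1-\kappa}$. The constant is optimal for each choice of the momentum parameters. For every $\kappa\in(0,\kappa_*)$ and sufficiently many batches per epoch, we construct a semialgebraic problem on which $\RRM$ with step sizes $\alpha k^{-\gamma}$, $\gamma\in(\frac13,1)$, converges with positive probability to a global maximizer with Hessian $-\kappa LI$. The corresponding constant is $0$ for sampling with replacement and $1$ for a cyclic order. In these examples the component Hessians are discontinuous at a single point, and some discontinuity is necessary.
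\end{abstract}

\section{Introduction}

We consider the finite-sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x):=\frac1n{\sum}_{i=1}^nf_i(x),
\end{equation}
where the components $f_i$ may be nonconvex and have $L$-Lipschitz gradients. Random reshuffling with momentum ($\RRM$) permutes the components in each epoch, splits them into $m$ mini-batches of size $b$, and takes one heavy-ball or Nesterov-type step per batch. We write $x^k$ for the iterate at the start of epoch $k$ and $\alpha_k$ for the step size in that epoch.

Our starting point is a theorem of Qiu, Ma, and Milzarek \cite[Theorem 6.3]{qmm}. Let each $f_i$ be $L$-smooth and bounded from below, and let $f$ be definable in an o-minimal structure. Let the step sizes be non-increasing with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^{1+\xi}<\infty$ for some $\xi\in(0,1)$. Then, for every sequence of permutations, either $\|x^k\|\to\infty$ or $x^k$ converges to a stationary point $x^*$. The first future direction listed in \cite[Section 8]{qmm} is to add saddle avoidance, so that $x^*$ becomes a local minimizer.

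This paper asks how much second-order information on $x^*$ these assumptions can give. We take $f$ to be $C^2$, so that gradient descent avoids its strict saddle points. We find that $\RRM$ can nevertheless converge to a nondegenerate global maximizer. It can do so only if the maximizer is not too sharp, and the critical sharpness is an explicit constant.

\subsection{Related work}

Strict saddle points are known to be avoided under exciting noise \cite{pemantle} or under random initialization \cite{lee}. The second approach covers vanishing step sizes \cite{ppw,mb} and heavy-ball momentum \cite{ow}. The closest positive result is due to Qiu, Ma, Milzarek, and Zhang \cite[Corollary 5.3]{qmmz}. They prove that random reshuffling avoids strict saddles when local Lipschitz continuity of the Hessians is added to the usual assumptions. Our examples show that such an extra hypothesis cannot simply be dropped, and our curvature bound describes what remains without it.

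Sampling without replacement creates a drift of order $\alpha_k^2$ per epoch. Smith et al.\ \cite{smith} interpret it as an implicit regularizer, and Beneventano \cite{ben} shows that it can speed up the escape from saddles of smoother problems. The same drift causes the trapping studied here. Piecewise quadratic functions with a jump in curvature were used by Rajput et al.\ \cite{rajput} to prove rate lower bounds for reshuffling in the strongly convex case.

The earlier examples of convergence to non-minimizers that are closest to ours use large steps or nonsmooth objectives. Ziyin et al.\ \cite{ziyin} show that SGD with a large constant step size can converge to a local maximizer. Li \cite{li} and Li and Hu \cite{lihu} construct nonsmooth functions on which stochastic subgradient methods with vanishing steps converge to a non-minimizing Clarke critical point. Like them, we use homogeneous functions and rescale the iterates by the step size. In our setting, however, $f$ is a quadratic near the limit, all gradients are Lipschitz, and the maximizers that we construct are avoided under sampling with replacement.

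\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Sampling & Guarantee (Theorem \ref{thm:bound}) & Limits with $\nabla^2f(x^*)=-\kappa LI$ occur for\\
\midrule
with replacement & $\frac1d\tr\nabla^2f(x^*)\ge0$ & no $\kappa>0$\\[1mm]
uniform reshuffling & $\frac1d\tr\nabla^2f(x^*)\ge-\kappa_mL>-\kappa_*L$ & $0<\kappa<\kappa_*$, $m$ large (Theorem \ref{thm:sharp})\\[1mm]
cyclic order & $\frac1d\tr\nabla^2f(x^*)\ge-(1-\frac1m)L$ & $0<\kappa<1-\frac1{m-1}$ (Theorem \ref{thm:cyclic})\\
\bottomrule
\end{tabular}
\caption{Curvature at the limit for $L$-smooth components, $f\in C^2$, and random initialization. The guarantees hold almost surely under \ref{Ab}. The examples hold with positive probability under \ref{Ac}.}
\label{tab}
\end{table}

\subsection{Contributions}

Our results cover the whole range of momentum parameters in \cite{qmm}. Table \ref{tab} gives an overview. The examples apply to step sizes such as $\alpha_k=\alpha k^{-\gamma}$ with $\gamma\in(\frac13,1)$ and any $\alpha>0$.

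\smallskip
\noindent\emph{Curvature Bound.} For $f\in C^2$, random initialization, and small vanishing non-summable steps, we bound the mean eigenvalue of $\nabla^2f(x^*)$ from below. Under uniform reshuffling the bound is $-\kappa_mL$, where $\kappa_2=\frac13$, $\kappa_3=\frac5{11}$, and $\kappa_m\to\kappa_*=0.6266\ldots$ from below. The components need only be $L$-smooth.

\smallskip
\noindent\emph{Convergence to Non-minimizers.} For every $m\ge2$, we give a coercive semialgebraic problem in the plane with a nondegenerate saddle point whose basin contains a translate of every bounded set. Convergence from these sets holds for \emph{every} sequence of permutations.

\smallskip
\noindent\emph{Sharpness.} For every $\kappa\in(0,\kappa_*)$ and all large $m$, uniform reshuffling converges with positive probability to a global maximizer with Hessian $-\kappa LI$ on a suitable problem of dimension $n-1$. Without momentum, each $\kappa_m$ is optimal as the batch size grows.

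\subsection{Notations}

We use the Euclidean norm and the induced operator norm, and we set $[n]:=\{1,\dots,n\}$. For a family $\{a_i\}_{i\in[n]}$ and $B\subseteq[n]$, we write $a_B:=|B|^{-1}\sum_{i\in B}a_i$. As an exception, $\one_B$ is the indicator vector of $B$, and $\one:=\one_{[n]}$. For $w\ne0$, $P_w$ is the orthogonal projection onto $w^\perp$. We use the convention $0^0=1$.

\section{Algorithm and assumptions}

Throughout, $n=mb$ with $m\ge2$, and the momentum parameters satisfy $\beta\in[0,1)$ and $\lambda\in[0,\frac\beta{1-\beta}]$. We number the inner steps consecutively. Epoch $k$ starts at $t_k:=(k-1)m+1$. For $t=t_k+j$ with $0\le j<m$, we set $k(t):=k$ and $j(t):=j$. The batches $B_{t_k},\dots,B_{t_k+m-1}$ are the consecutive blocks of a permutation $\pi^k$ of $[n]$. The set $S_t:=\bigcup_{t_{k(t)}\le s<t}B_s$ contains the $j(t)b$ indices already used in the current epoch. Starting from $y_0=y_1=x^1$, $\RRM$ computes
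\begin{equation}\label{eq:rrm}
\hat y_t=y_t+\lambda(y_t-y_{t-1}),\qquad d_t=\nabla f_{B_t}(\hat y_t),\qquad y_{t+1}=y_t-\alpha_{k(t)}d_t+\beta(y_t-y_{t-1}),
\end{equation}
and $x^k:=y_{t_k}$. This is Algorithm 1 of \cite{qmm}.

Under \emph{uniform reshuffling}, the $\pi^k$ are independent and uniformly distributed. Under the \emph{cyclic order}, each $\pi^k$ is the identity. For comparison, we also run \eqref{eq:rrm} \emph{with replacement}, meaning that the $B_t$ are independent uniform subsets of size $b$.

\begin{assumption}
We work with the following conditions.
\begin{enumerate}[label=\textup{(A.\alph*)},leftmargin=8ex,itemsep=0ex]
\item\label{Aa} Every $f_i$ has an $L$-Lipschitz gradient and is bounded from below.
\item\label{Ab} We have $\alpha_k\downarrow0$, $\sum_k\alpha_k=\infty$, and $\alpha_1\le\frac{(1-\beta)^2}{4L}$.
\item\label{Ac} The step sizes are positive and non-increasing, $\sum_k\alpha_k^3<\infty$, and $\alpha_{k+1}^{-1}-\alpha_k^{-1}\to0$.
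\end{enumerate}
\end{assumption}

We use \ref{Ab} for the guarantees and \ref{Ac} for the examples. The bound on $\alpha_1$ follows from the bound $\frac{(1-\beta)(1-\beta^m)}{4Lm}$ in \cite[Theorem 5.1]{qmm}. Condition \ref{Ac} implies $\sum_k\alpha_k=\infty$. The steps $\alpha_k=\alpha k^{-\gamma}$ with $\gamma\in(\frac12,1)$ and small $\alpha$ satisfy \ref{Ab}, \ref{Ac}, and the requirements of \cite[Theorems 5.1 and 6.3]{qmm} at the same time.

\begin{definition}[Admissible problems]
Problem \eqref{eq:problem} is \emph{admissible} if $f\in C^2$ and each $f_i$ is semialgebraic, is bounded from below, and has a bounded Lipschitz gradient.
\end{definition}

All our examples are admissible, so they satisfy the conditions that \cite{qmm} places on the functions. To build them, we fix an even, piecewise polynomial $C^2$ function $\zeta:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

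\section{Challenges and basic properties}

\subsection{Challenges and motivation}

Take $n=m=2$, $\beta=0$, and $f_{1,2}'(x)=-\mu x\pm(1+|x|)$ near zero, so that $f(x)=-\frac\mu2x^2$. If the inner iterates keep their sign, then one epoch in either order gives, to leading order,
\[
x^{k+1}\approx x^k+2\mu\alpha_kx^k-\alpha_k^2\operatorname{sign}(x^k).
\]
The last term wins on an interval whose length is of order $\alpha_k/\mu$. By \ref{Ac}, this interval shrinks by only $o(\alpha_k^2)$ per epoch, so for small $\mu$ it carries the iterates to the maximizer. Three issues arise in turning this observation into a sharp statement.

\begin{itemize}[leftmargin=5ex,itemsep=0ex]
\item \emph{No linearization.} The component Hessians need not converge along the trajectory, so stable manifold arguments do not apply. We follow the volume of a set of initial points instead.
\item \emph{Information carried by the iterate.} The position $\hat y_t$ can reveal $S_t$, but it cannot reveal which unused batch comes next. An extremal example has to read $S_t$ from the position and give all unused components the largest possible curvature. This leads to the constant $\kappa_*$.
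\item \emph{Infinite memory.} With momentum, the rescaled position depends on all earlier batches and ranges over a Cantor-type set. The Hessians must be prescribed on this set with an arbitrarily small loss in the Lipschitz constant.
\end{itemize}

\subsection{Proxy iterates, invertibility, and a trapping property}

We use the proxy iterates of \cite{qmm} at every inner step. Set
\[
\eta_t:=\frac{\alpha_{k(t)}}{1-\beta},\qquad v_t:=\frac{y_t-y_{t-1}}{1-\beta},\qquad z_t:=y_t+\beta v_t,\qquad\theta:=\beta-(1-\beta)\lambda\in[0,\beta].
\]
Then \eqref{eq:rrm} becomes
\begin{equation}\label{eq:proxy}
z_{t+1}=z_t-\eta_td_t,\qquad v_{t+1}=\beta v_t-\eta_td_t,\qquad\hat y_t=z_t-\theta v_t,\qquad v_1=0.
\end{equation}
We also write $\omega_k:=m\eta_{t_k}$.

\begin{lemma}[Dependence on the initial point]\label{lem:inv}
Let \ref{Aa} and \ref{Ab} hold. There are numbers $\gamma_t\in[0,1]$ with $\gamma_t\to0$ such that, for every sequence of batches:
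\begin{enumerate}[label=\textup{(\alph*)},itemsep=0ex]
\item The differences between two runs with these batches satisfy $\|\Delta v_t\|\le\gamma_t\|\Delta z_t\|$.
\item The maps $x^1\mapsto z_t$ and $x^1\mapsto\hat y_t$ are bi-Lipschitz bijections of $\R^d$.
\item If $x^k\to x^*$, then $z_t\to x^*$ and $\hat y_t\to x^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\gamma_1:=0$ and $\gamma_{t+1}:=(\beta\gamma_t+2L\eta_t)/(1-2L\eta_t)$. Since $4L\eta_t\le1-\beta$, we have $\gamma_t\le1$ and $\gamma_{t+1}\le\frac{2\beta}{1+\beta}\gamma_t+4L\eta_t$. Hence $\gamma_t\to0$. If (a) holds at time $t$, then $\|\Delta d_t\|\le2L\|\Delta z_t\|$, and \eqref{eq:proxy} gives (a) at time $t+1$. By induction, each of the maps $z_t\mapsto z_{t+1}$ and $z_t\mapsto\hat y_t$ is the identity plus a contraction. This proves (b).

If $\{x^k\}_k$ is bounded, then $\|d_t\|\le C(1+\|v_{t_k}\|)$ throughout epoch $k$, with $C$ independent of $k$. Thus $\|v_{t_{k+1}}\|\le\beta^m\|v_{t_k}\|+C\omega_k(1+\|v_{t_k}\|)$. It follows that $v_t\to0$ and that $d_t$ is bounded, which gives (c).
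\end{proof}

Now let \ref{Ac} hold and suppose that $\|d_t\|\le G$ for all $t$. We have $\eta_t/\eta_{t+1}-1=\eta_t(\eta_{t+1}^{-1}-\eta_t^{-1})$ and $\|v_{t+1}\|\le\beta\|v_t\|+G\eta_t$. Therefore, uniformly over all such runs,
\begin{equation}\label{eq:slow}
\eta_t/\eta_{t+1}=1+o(\eta_t)\qquad\text{and}\qquad\|v_t\|\le\Big(\frac G{1-\beta}+o(1)\Big)\eta_t.
\end{equation}
Given bounded vectors $\bar g_t$ that sum to zero over each epoch, we define the bounded sequences
\begin{equation}\label{eq:offset}
A_t:={\sum}_{s<t}\bar g_s,\qquad V_t:={\sum}_{s<t}\beta^{t-1-s}\bar g_s,\qquad w_t:=-A_t+\theta V_t.
\end{equation}
In the examples, $\bar g_t=\nabla f_{B_t}(0)$, and the \emph{offset} $w_t$ describes the fast oscillation of $\hat y_t/\eta_t$. Let $I_k$ be the set of times in the $\lceil\alpha_k^{-1/2}\rceil$ consecutive epochs that begin with epoch $k$.

\begin{proposition}[Trapping property]\label{prop:trap}
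Let \ref{Ac} hold, and fix $G,\Lambda,\rho,c>0$ and $\xi^*\in\R^d$. There is $K_0$ such that the following is true. Let \eqref{eq:proxy} hold for some vectors $d_t$ with $\|d_t\|\le G$, and suppose that
\[
d_t=\bar g_t+Q_t(\hat y_t)\qquad\text{whenever }\|\hat y_t\|\le1.
\]
Here $\|\bar g_t\|\le G$, the $\bar g_t$ sum to zero over each epoch, and each $Q_t$ is $\Lambda$-Lipschitz and positively homogeneous of degree one. Suppose that $\|z_{t_K}/\eta_{t_K}-\xi^*\|\le\rho$ for some $K\ge K_0$ and that, for all $k\ge K$,
\begin{equation}\label{eq:T}
\frac1{|I_k|}{\sum}_{t\in I_k}\ip{Q_t(\xi^*+w_t+\xi)}{\xi}\ge c\qquad\text{whenever }\|\xi\|=\rho.
\end{equation}
Then $z_t$, $\hat y_t$, and $y_t=z_t-\beta v_t$ are all $\cO(\eta_t)$.
\end{proposition}

The proof is an averaging argument for $z_t/\eta_t$ and is given in Appendix \ref{app:trap}.

\begin{remark}[Entering the trap]\label{rem:enter}
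Fix an admissible problem and the permutations $\pi^1,\dots,\pi^{K-1}$. The map $x^1\mapsto z_{t_K}$ is continuous and differs from the identity by a bounded map, so it is onto by Brouwer's theorem. Hence $\|z_{t_K}/\eta_{t_K}-\xi^*\|<\rho$ holds on a nonempty open set of initial points.
\end{remark}

\section{Curvature bounds at the limit}

For $\kappa\in[-1,1]$ and $0\le j<m$, we define
\[
h_j(\kappa):=\min\Big\{1,\frac{j-m\kappa}{m-j}\Big\}\qquad\text{and}\qquad H_m(\kappa):=\frac1m{\sum}_{j=0}^{m-1}h_j(\kappa).
\]
If $n$ numbers in $[-1,1]$ have mean $-\kappa$ and $jb$ of them are removed, then the mean of the others is at most $h_j(\kappa)$. The function $H_m$ is continuous and strictly decreasing with $H_m(0)>0>H_m(1)$. We let $\kappa_m\in(0,1)$ denote its root.

For $\kappa\in[0,1)$, $H_m(\kappa)$ is a left Riemann sum of a continuous, non-decreasing, non-constant function. It is therefore smaller than its limit
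\[
H(\kappa):=\int_0^1\min\Big\{1,\frac{s-\kappa}{1-s}\Big\}\,\mathrm ds=(1-\kappa)\log\frac2{1-\kappa}-\kappa.
\]
The function $H$ is strictly decreasing with root $\kappa_*=0.6266\ldots$. Hence $\kappa_m<\kappa_*$ and $\kappa_m\to\kappa_*$.

\begin{theorem}[Curvature bounds]\label{thm:bound}
Let \ref{Aa} and \ref{Ab} hold and let $f\in C^2$. Let $x^1$ have a Lebesgue density and be independent of the batches. Almost surely, if $x^k$ converges to a point $x^*$, then
\[
\frac1d\tr\nabla^2f(x^*)\ge\begin{cases}
-\kappa_mL&\text{under uniform reshuffling},\\
-(1-\frac1m)L&\text{for any fixed sequence of permutations},\\
0&\text{under sampling with replacement}.
\end{cases}
\]
\end{theorem}

\begin{proof}
\emph{Step 1: The Jacobian determinant.} There are countably many finite sequences of batches. By Rademacher's theorem and Lemma \ref{lem:inv}(b), there is a set $X$ of full measure such that, for $x^1\in X$, every $\nabla f_i$ is differentiable at $\hat y_t$ for all $t$ and all batches. At such points, set $\tau_i:=(dL)^{-1}\tr\nabla^2f_i\in[-1,1]$. The mean of the $\tau_i$ is the continuous function $\tau:=(dL)^{-1}\tr\nabla^2f$.

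Fix $x^1\in X$. By the chain rule, $z_t$ and $v_t$ are differentiable at $x^1$. By Lemma \ref{lem:inv}, $J_t:=\partial z_t/\partial x^1$ is invertible and $\Gamma_t:=(\partial v_t/\partial x^1)J_t^{-1}$ satisfies $\|\Gamma_t\|\le\gamma_t$. Moreover,
\[
J_{t+1}=\big[I-\eta_t\nabla^2f_{B_t}(\hat y_t)(I-\theta\Gamma_t)\big]J_t.
\]
Set $s_T:=\sum_{t\le T}\eta_t$. Since $\eta_t,\gamma_t\to0$ and $s_T\to\infty$, we obtain
\begin{equation}\label{eq:det}
\log|\det J_{T+1}|=-dL\,{\sum}_{t\le T}\,\eta_t\tau_{B_t}(\hat y_t)+o(s_T).
\end{equation}

\emph{Step 2: A violation forces volume growth.} Under uniform reshuffling and given the earlier batches, $\hat y_t$ is known and $B_t$ is a uniform $b$-subset of $[n]\setminus S_t$. Hence
\[
\bar\tau_t:=\Exp[\tau_{B_t}(\hat y_t)\mid B_1,\dots,B_{t-1}]=\frac1{n-|S_t|}{\sum}_{i\notin S_t}\tau_i(\hat y_t)\le h_{j(t)}(-\tau(\hat y_t)).
\]
We have $\sum_t\eta_t^2/s_t^2\le\eta_1\sum_t\eta_t/s_t^2<\infty$. The martingale convergence theorem and Kronecker's lemma thus give $\sum_{t\le T}\eta_t(\tau_{B_t}(\hat y_t)-\bar\tau_t)=o(s_T)$ almost surely. On the event that $x^k\to x^*$ with $-\tau(x^*)>\kappa_m$, Lemma \ref{lem:inv}(c) then yields, almost surely,
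\[
\limsup_{k\to\infty}\ \frac1{s_{km}}{\sum}_{t\le km}\eta_t\tau_{B_t}(\hat y_t)\le H_m(-\tau(x^*))<0.
\]
By \eqref{eq:det}, it follows that $|\det J_{t_k}|\to\infty$. A violation of either of the other two bounds has the same consequence. For fixed permutations we use $\tau_{B_t}\le m\tau+m-1$, and with replacement we use $\bar\tau_t=\tau(\hat y_t)$.

\emph{Step 3: Volume growth is rare on bounded runs.} Fix the batches and an integer $R$. Let $X_R$ be the set of $x^1\in X$ with $\sup_t\|z_t\|\le R$ and $|\det J_{t_k}|\to\infty$. The map $x^1\mapsto z_{t_k}$ is injective and Lipschitz, so $\int_{X_R}|\det J_{t_k}|\,\mathrm dx^1$ is at most the volume of a ball of radius $R$. By Fatou's lemma, $X_R$ is a null set. Step 2 and Fubini's theorem complete the proof.
\end{proof}

The next result shows which kind of irregularity an example must have. It adapts the usual invariant cone argument to $\RRM$; compare \cite{mb} and \cite[Corollary 5.3]{qmmz}.

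\begin{proposition}[Continuous Hessians]\label{prop:c2}
Let \ref{Aa} and \ref{Ab} hold and fix the permutations. Let $\mathcal S$ be the set of points near which every $f_i$ is $C^2$ and at which $\nabla^2f$ has a negative eigenvalue. Then the initial points from which $x^k$ converges to a point of $\mathcal S$ form a null set.
\end{proposition}

\begin{proof}
Let $x^*\in\mathcal S$ and $M:=\nabla^2f(x^*)$. Let $-\nu$ be the largest negative eigenvalue of $M$, let $P_-$ be the spectral projection for the negative eigenvalues, and set $P_+:=I-P_-$. Choose an open ball $U$ around $x^*$ on which $\|\nabla^2f_i-\nabla^2f_i(x^*)\|\le\nu/16$ for all $i$.

Consider two distinct runs with $z_t,\hat y_t\in U$ for all $t\ge t_K$, and set $\Delta_k:=\Delta z_{t_k}\neq0$. By Lemma \ref{lem:inv}(a), $\Delta\hat y_t=\Delta_k+o(\|\Delta_k\|)$ during epoch $k$, uniformly over the runs. If $K$ is large, then for $k\ge K$ we have $\omega_kL\le1$ and
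\[
\|\Delta_{k+1}-(I-\omega_kM)\Delta_k\|\le\tfrac\nu8\omega_k\|\Delta_k\|.
\]
If $\|P_-\Delta_k\|\ge\|P_+\Delta_k\|$, this gives
\[
\|P_-\Delta_{k+1}\|\ge(1+\tfrac34\nu\omega_k)\|P_-\Delta_k\|\qquad\text{and}\qquad\|P_+\Delta_{k+1}\|\le(1+\tfrac14\nu\omega_k)\|P_-\Delta_k\|.
\]
By induction, $\|\Delta_k\|\to\infty$, which is impossible in $U$. Hence $\|P_-\Delta_K\|<\|P_+\Delta_K\|$. The points $z_{t_K}$ of all such runs therefore lie on a Lipschitz graph over a proper subspace. By Lemma \ref{lem:inv}(b), their initial points form a null set. Countably many balls $U$ cover $\mathcal S$, and the claim follows from Lemma \ref{lem:inv}(c).
\end{proof}

\section{Convergence to non-minimizers}

\begin{theorem}[Trapping for all permutations]\label{thm:sure}
Fix $m\ge2$, $b$, $\beta$, and $\lambda$. There is $\mu>0$ such that the following statements hold.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0ex]
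\item There is an admissible problem on $\R$ for which $0$ is a global maximizer with $f''(0)=-\mu$. For all step sizes satisfying \ref{Ac} and every sequence of permutations, $x^k\to0$ from a nonempty open set of initial points.
\item There is a coercive admissible problem on $\R^2$ with $\nabla f(0)=0$ and $\nabla^2f(0)=\operatorname{diag}(-\mu,1)$. For all step sizes satisfying \ref{Ac} and every $R>0$, there is $R'$ such that $x^k\to0$ for every sequence of permutations and every $x^1=(p,u)$ with $|p|\le R$ and $|u|\ge R'$.
\end{enumerate}
\end{theorem}

\begin{remark}
By part (b), for any compactly supported initial distribution and any step sizes satisfying \ref{Ac}, a translate of one fixed problem makes $\RRM$ converge to a strict saddle point with probability one. Under \ref{Ab}, the full-gradient method avoids this point from almost every initial point, by Proposition \ref{prop:c2} with $f_i\equiv f$.
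\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:sure}]
\emph{Step 1: The problems.} Let $a_1:=n-1$ and $a_i:=-1$ for $i\ge2$. Set $g(p):=\zeta(p)(p+\frac12p|p|)$, and define $\phi$ by $\phi''=\zeta$ and $\phi(0)=\phi'(0)=0$. For $\mu\in(0,1]$, we take $f_i:=f+a_ig(p)$, where
\[
f(p):=-\tfrac\mu2\zeta(p)p^2\quad\text{in (a)},\qquad f(p,u):=\phi(p)+\phi(u)-\tfrac{1+\mu}2\zeta(p)\zeta(u)p^2\quad\text{in (b)}.
\]
Both problems are admissible and have the stated geometry. Their gradients have a common bound $G$ and a common Lipschitz constant $L$ that do not depend on $\mu$. Along any run, the $p$-coordinate has the form required in Proposition \ref{prop:trap}, with
\[
\bar g_t=a_{B_t}\in\{m-1,-1\},\qquad Q_t(p)=\bar g_t|p|+\mu_tp,\qquad\mu_t\in[-\mu,1].
\]
Here $\mu_t=-\mu$ in (a). In (b), $\mu_t=1-(1+\mu)\zeta(\hat u_t)$, where $\hat u_t$ is the second coordinate of $\hat y_t$.

\emph{Step 2: The inward drift.} From $A_{t+1}=A_t+\bar g_t$ and $V_{t+1}=\beta V_t+\bar g_t$, we obtain
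\[
-\bar g_tA_t=\frac{\bar g_t^2}2-\frac{A_{t+1}^2-A_t^2}2,\qquad
\bar g_tV_t=-\frac{\bar g_t^2}{1+\beta}+\frac{V_{t+1}^2-V_t^2}2+\frac{1-\beta}{2(1+\beta)}(V_{t+1}+V_t)^2.
\]
We have $\bar g_t^2\ge1$ and $\frac12-\frac\theta{1+\beta}\ge\frac{1-\beta}{2(1+\beta)}>\frac{1-\beta}4$. The telescoping terms have bounded sums and $|I_k|\to\infty$. Hence $|I_k|^{-1}\sum_{t\in I_k}\bar g_tw_t\ge\frac{1-\beta}4$ for all large $k$, uniformly in the permutations.

Set $C_1:=LG(m+\frac1{1-\beta})$. Choose $\rho\ge\max\{1,2C_1\}$ such that $|w_t|\le\rho$ for all $t$ and all permutations, and let $\mu:=\frac{1-\beta}{16\rho}$. For $|\xi|=\rho$, we have $|\xi+w_t|\xi=\rho(\xi+w_t)$ and $0\le(\xi+w_t)\xi\le2\rho^2$. Since $\sum_{t\in I_k}\bar g_t=0$, it follows for large $k$ that
\[
\frac1{|I_k|}{\sum}_{t\in I_k}Q_t(w_t+\xi)\,\xi\ge\frac{(1-\beta)\rho}4-2\mu\rho^2=\frac{(1-\beta)\rho}8.
\]
This is \eqref{eq:T} with $\xi^*=0$. Proposition \ref{prop:trap} and Remark \ref{rem:enter} prove (a).

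\emph{Step 3: The basin in (b).} By \eqref{eq:slow}, $\|\hat y_t-z_{t_k}\|\le C_1\eta_{t_k}/L$ during epoch $k$ for all large $k$, uniformly over all runs. Thus
\[
z_{t_{k+1}}=z_{t_k}-\omega_k(\nabla f(z_{t_k})+e_k)\qquad\text{with}\quad\|e_k\|\le C_1\eta_{t_k}.
\]
Write $z_{t_k}=(p_k,u_k)$. If $|u_k|\ge2$, then $\partial_pf(z_{t_k})=\phi'(p_k)$. The value $\phi'(p)$ has the sign of $p$, and $\min\{|p|,1\}\le|\phi'(p)|\le|p|$. For large $k$ with $|u_k|\ge2$, we therefore have
\begin{equation}\label{eq:scalar}
|p_{k+1}|\le|p_k|-\omega_k\big(\min\{|p_k|,1\}-C_1\eta_{t_k}\big).
\end{equation}
Since $\sum_k\omega_k=\infty$, any sequence that obeys \eqref{eq:scalar} eventually stays in $[-1,1]$. From then on, $r_k:=|p_k|/\eta_{t_k}$ satisfies $r_{k+1}\le(1+o(\omega_k))[(1-\omega_k)r_k+C_1\omega_k]$, so $\limsup_kr_k\le C_1$. These estimates are uniform for $|p_1|\le R$, because the early steps have bounded length.

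Consequently, for all large $K$, we have $|p_K|\le\rho\eta_{t_K}$ whenever $|p_1|\le R$ and $|u_k|\ge2$ for $k\le K$. The last condition holds if $|u_1|\ge R':=2+G\sum_{t<t_K}\eta_t$. For large $K$, Proposition \ref{prop:trap} now gives $p_k=\cO(\eta_{t_k})$. Then $\partial_uf(z_{t_k})=\phi'(u_k)+\cO(\eta_{t_k}^2)$, so $u_k$ eventually obeys \eqref{eq:scalar} with $2C_1$ in place of $C_1$. Hence $u_k\to0$, and $x^k\to0$ by \eqref{eq:slow}.
\end{proof}

\section{Sharpness of the curvature bounds}

We normalize $L=1$. The general case follows by scaling the functions and the step sizes.

\begin{theorem}[Sharpness under uniform reshuffling]\label{thm:sharp}
Suppose that one of the following holds:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0ex]
\item $\kappa\in(0,\kappa_*)$, $b\ge1$, and $m$ is sufficiently large in terms of $\kappa$, $\beta$, and $\lambda$;
\item $\beta=0$, $m\ge2$, $\kappa\in(0,\kappa_m)$, and $b$ is sufficiently large in terms of $\kappa$ and $m$.
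\end{enumerate}
Then there is an admissible problem of dimension $n-1$ whose components are $1$-smooth and $C^2$ away from $0$, and for which $0$ is a global maximizer with $f(x)=-\frac\kappa2\|x\|^2$ on the unit ball. For all step sizes satisfying \ref{Ac}, $\RRM$ with uniform reshuffling has the following properties.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0ex]
\item On some nonempty open set of initial points, $\Prob(x^k\to0)$ is bounded away from zero.
\item For every $\delta>0$ and all large $K$, the run with step sizes $\alpha_K,\alpha_{K+1},\dots$ satisfies $\Prob(x^k\to0)\ge1-\delta$ for all $x^1$ in a ball around $0$ whose radius is proportional to $\alpha_K$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness under the cyclic order]\label{thm:cyclic}
Let $m\ge3$ and $0<\kappa<1-\frac1{m-1}$, and fix $b$, $\beta$, and $\lambda$. There is an admissible problem of dimension $m-1$ whose components are $1$-smooth and $C^2$ away from $0$, and for which $0$ is a global maximizer with $f(x)=-\frac\kappa2\|x\|^2$ on the unit ball. For all step sizes satisfying \ref{Ac}, $\RRM$ with the cyclic order converges to $0$ from a nonempty open set of initial points.
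\end{theorem}

\begin{remark}[Discussion of the threshold]
If $x^1$ has a positive density, these examples converge to the maximizer with positive probability. Thus, for each fixed pair $(\beta,\lambda)$, $\kappa_*$ is the smallest constant for which the reshuffling bound in Theorem \ref{thm:bound} holds for all $m$ and $d$. The Hessians in the examples are multiples of the identity, so $-\kappa_*L$ is also the optimal lower bound on the largest eigenvalue of $\nabla^2f(x^*)$.
\end{remark}

\subsection{Prescribing the component Hessians}

We work in $E:=\{x\in\R^n:\ip\one x=0\}$ and let $\Pi$ be the orthogonal projection onto $E$. Gradients, Hessians, and the projections $P_w$ are taken within $E$. Permutations act on $E$ by permuting coordinates. The only invariant vector is $0$, and the only symmetric operators that commute with all permutations are the multiples of $I$. The following lemma is proved in Appendix \ref{app:hess}.

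\begin{lemma}[Prescribed Hessians]\label{lem:hess}
Let $n\ge3$, $\kappa,\varepsilon\in(0,1)$, and $\Sigma:=\{s\in E:|s_i-\kappa|\le1\text{ for all }i\}$. Let $\cW\subset E\setminus\{0\}$ be compact and invariant under permutations. Suppose that its projection onto each pair of coordinates has one-dimensional Hausdorff measure zero. Let $\sigma:\cW\to\Sigma$ be continuous, constant along rays, and satisfy $\sigma(\pi w)=\pi\sigma(w)$ for all permutations $\pi$.

Then there are semialgebraic functions $q_1,\dots,q_n:E\to\R$ that are positively homogeneous of degree two, are $C^2$ away from $0$, and satisfy $q_{\pi(i)}(\pi x)=q_i(x)$, such that
\[
\frac1n\sum_{i=1}^nq_i(x)=-\frac\kappa2\|x\|^2,\qquad\sup_{x\ne0}\|\nabla^2q_i(x)\|<1,\qquad\max_{w\in\cW}\|\nabla^2q_i(w)+\kappa I-\sigma_i(w)P_w\|\le\varepsilon.
\]
\end{lemma}

Given these functions and vectors $g_i\in E$ with $\sum_ig_i=0$, we define
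\begin{equation}\label{eq:global}
f_i(x):=\chi(\|x\|)\big[\ip{g_i}x+q_i(x)\big],\qquad\chi(r):=\frac1N{\sum}_{l=0}^{N-1}\zeta(2^{-l}r).
\end{equation}
At each $r\ge0$, at most one summand of $\chi$ has a nonzero first or second derivative. Hence $|r\chi'(r)|+|r^2\chi''(r)|=\cO(1/N)$, and $\nabla^2f_i=\chi\nabla^2q_i+\cO(1/N)$ uniformly on $E\setminus\{0\}$. For large $N$, each $f_i$ is therefore $1$-smooth with compact support. Since $f(x)=-\frac\kappa2\chi(\|x\|)\|x\|^2$, the problem is admissible and $0$ is a global maximizer. Every run has the form required in Proposition \ref{prop:trap}, with $\bar g_t=g_{B_t}$ and $Q_t=\nabla q_{B_t}$.

\subsection{Proof of Theorem \ref{thm:sharp}}

We first show that the direction of $w_t$ determines $S_t$, except in a bounded number of steps per epoch. We then give the unused components curvature close to $h_{j(t)}(\kappa)$ in all directions orthogonal to $w_t$. Finally, we verify \eqref{eq:T}, first in expectation and then with high probability.

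Set $\varepsilon_0:=(1-\theta)^2/4$, and let $j_0\ge1$ be the smallest integer with $\beta^{j_0}\le(1-\beta)\varepsilon_0$. Define
\[
D:=H_m(\kappa)-\frac2{n-1}-\frac{2j_0}m\quad\text{in case (i)},\qquad D:=H_m(\kappa)-\frac2{n-1}\quad\text{in case (ii)}.
\]
We take $m$ large in case (i) and $b$ large in case (ii), so that $D>0$, $n\ge3$, $m>j_0$, and $m^2\beta^m<1$. We abbreviate $h_j:=h_j(\kappa)$.

\emph{Step 1: Reading $S_t$ from the offset.} Let $g_i:=b\,\Pi\one_{\{i\}}$, so that $g_B=\Pi\one_B$ for each batch $B$. Then $w_t=-\Pi u^t$, where
\[
u^t:=\one_{S_t}-\theta\,{\sum}_{s<t}\beta^{t-1-s}\one_{B_s}.
\]
Call $S\subset[n]$ \emph{good} if $|S|=jb$ with $j_0\le j<m$. For good $S$, let $\mathcal U_S$ be the closure of the set of all $u^t$ with $S_t=S$, taken over all times and all permutations. Earlier epochs contribute at most $\beta^j/(1-\beta)\le\varepsilon_0$ to each coordinate of the sum. The current epoch contributes at most $1$, and only to coordinates in $S$. Hence every $u\in\mathcal U_S$ satisfies
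\begin{equation}\label{eq:code}
u_i\in[\tfrac34(1-\theta),1]\quad\text{for }i\in S,\qquad u_i\in[-\varepsilon_0,0]\quad\text{for }i\notin S.
\end{equation}
In particular, the compact set $\cW_S:=-\Pi\,\mathcal U_S$ does not contain $0$.

We claim that no ray meets both $\cW_S$ and $\cW_{S'}$ when $S\ne S'$. Otherwise $u'=au+a'\one$ for some $u\in\mathcal U_S$, $u'\in\mathcal U_{S'}$, $a>0$, and $a'\in\R$. By \eqref{eq:code}, $S$ and $S'$ are then superlevel sets of the same vector, so we may assume $S\subsetneq S'$. Choose $i\in S$, $i'\in S'\setminus S$, and $l\notin S'$. Then \eqref{eq:code} gives the contradiction
\[
\frac{1-\theta}3\ge\frac{u_{i'}-u_l}{u_i-u_l}=\frac{u'_{i'}-u'_l}{u'_i-u'_l}\ge\frac{3(1-\theta)}5.
\]

\emph{Step 2: The components.} Let $\cW$ be the union of the sets $\cW_S$ over all good $S$. Fix two indices $i\ne l$ and an integer $r\ge1$. Up to an error $\cO(\beta^{rm})$, the coordinates $i$ and $l$ of $w_t$ are determined by $j(t)$, by $\min\{k(t),r+1\}$, and by the positions of the batches containing $i$ and $l$ in the current epoch and the $r$ preceding ones. The corresponding projection of $\cW$ is thus covered by $(r+1)m^{2r+3}$ closed discs of radius $\cO(\beta^{rm})$. Since $m^2\beta^m<1$, it has one-dimensional Hausdorff measure zero.

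For $w\in\cW_S$ with $|S|=jb$, define
\[
\sigma_i(w):=\kappa+h_j\quad\text{for }i\notin S,\qquad\sigma_i(w):=-\frac{m-j}j(\kappa+h_j)\quad\text{for }i\in S.
\]
Because $\kappa+h_j=\min\{1+\kappa,\frac{j(1-\kappa)}{m-j}\}$, we have $\sigma(w)\in\Sigma$. By Step 1, $\sigma$ is well defined, continuous, and constant along rays. It also commutes with permutations. We apply Lemma \ref{lem:hess} with $\varepsilon:=D/4$ and define the $f_i$ by \eqref{eq:global}.

\emph{Step 3: The expected drift.} Since $\cW$ is compact, there is $\rho>0$ such that
\[
\nabla^2q_i(x)\succeq\sigma_i(w)P_w-(\kappa+2\varepsilon)I\qquad\text{for all }i\in[n],\ w\in\cW,\ \|x-w\|\le\rho.
\]
Fix $\xi\in E$ with $\|\xi\|=\rho$. Set $Y_t(\xi):=\ip{\nabla q_{B_t}(w_t+\xi)}\xi$ and $j:=j(t)$. As $B_t$ is disjoint from $S_t$, we have
\[
Y_t(\xi)-\ip{\nabla q_{B_t}(w_t)}\xi\ge\begin{cases}
(\kappa+h_j)\ip{P_{w_t}\xi}\xi-(\kappa+2\varepsilon)\rho^2&\text{if }j\ge j_0,\\
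-\rho^2&\text{if }j<j_0.
\end{cases}
\]
The law of the batches is invariant under relabeling of $[n]$. Hence $\Exp[\nabla q_{B_t}(w_t)]$ is an invariant vector and equals $0$. Likewise, for $j\ge j_0$, $\Exp[P_{w_t}]$ is a multiple of $I$, and taking traces shows that it equals $\frac{n-2}{n-1}I$. Using $\kappa+h_j\le2$, we obtain
\[
\Exp[Y_t(\xi)]\ge\Big(h_j-\frac2{n-1}-2\varepsilon\Big)\rho^2\quad\text{if }j\ge j_0,\qquad\Exp[Y_t(\xi)]\ge(h_j-2)\rho^2\quad\text{if }j<j_0.
\]
In case (ii), we have $j_0=1$, and $w_t=0$ when $j=0$. The second estimate then improves to $\Exp[Y_t(\xi)]=-\kappa\rho^2=h_0\rho^2$. In both cases, the average of $\Exp[Y_t(\xi)]$ over any epoch is at least $(D-2\varepsilon)\rho^2=3c$, where $c:=D\rho^2/6$.

\emph{Step 4: Concentration.} Let $\mathcal I$ be the set of times in $\ell$ consecutive epochs. The sum $\sum_{t\in\mathcal I}Y_t(\xi)$ is a function of $\ell+1$ independent variables: the $\ell$ permutations of these epochs and the tuple of all earlier permutations. Changing one variable alters at most one epoch of batches in $\mathcal I$. By \eqref{eq:offset}, it alters the offsets in later epochs by geometrically decaying amounts. The sum therefore changes by at most a constant $C$ that is independent of $\mathcal I$ and $\xi$.

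By McDiarmid's inequality \cite{mcd}, the sum falls more than $cm\ell$ below its mean with probability at most $\exp(-2(cm\ell)^2/((\ell+1)C^2))$. The functions $Y_t$ are uniformly Lipschitz on the sphere $\|\xi\|=\rho$. A union bound over a fixed finite net thus gives constants $C',c'>0$ with
\[
\Prob\Big(\min_{\|\xi\|=\rho}\frac1{|\mathcal I|}{\sum}_{t\in\mathcal I}Y_t(\xi)<c\Big)\le C'e^{-c'\ell}.
\]
For $\ell=\lceil\alpha_k^{-1/2}\rceil$, the right-hand side is $\cO(\alpha_k^3)$. By \ref{Ac}, the probability that \eqref{eq:T} holds with $\xi^*=0$ for all $k\ge K$ tends to one as $K\to\infty$.

\emph{Step 5: Convergence.} Choose $K\ge K_0$ such that this probability is positive. It remains positive after conditioning on at least one value of $(\pi^1,\dots,\pi^{K-1})$. Remark \ref{rem:enter} for this value and Proposition \ref{prop:trap} prove (a).

For (b), we view the run with step sizes $\alpha_K,\alpha_{K+1},\dots$ as a solution of \eqref{eq:proxy} with $d_t=\bar g_t=0$ and $Q_t=0$ for $t<t_K$. Then $z_{t_K}$ is the initial point. The bound of Step 4 does not depend on the position of $\mathcal I$, so it also applies to this run. Proposition \ref{prop:trap} gives convergence from the ball of radius $\rho\alpha_K/(1-\beta)$ with probability $1-\cO(\sum_{k\ge K}\alpha_k^3)$. \qed

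\subsection{Proof of Theorem \ref{thm:cyclic}}

By making the components within each batch equal, we may assume $b=1$ and $n=m$. Let $p_i:=\Pi\one_{\{i\}}$ for $i\in[m]$, and extend this sequence with period $m$. We first choose the $g_i$ so that the offsets follow the points $p_t$. Since $0\le\beta-\theta<1-\theta$, the recursion
\[
(1-\theta)\bar V_{t+1}=(\beta-\theta)\bar V_t-(p_{t+1}-p_t)
\]
has an $m$-periodic solution in $E$. Summing over a period shows that this solution has mean zero. The vectors $g_t:=\bar V_{t+1}-\beta\bar V_t$ are therefore periodic with mean zero. With $\bar g_t=g_t$, we have $V_t-\bar V_t\to0$, and $-A_t+\theta\bar V_t$ has the same increments as $p_t$. Hence $\xi^*+w_t-p_t\to0$ for $\xi^*:=p_1-\theta\bar V_1$.

Let $\sigma_0:=\min\{1+\kappa,(m-1)(1-\kappa)\}$. The assumptions on $m$ and $\kappa$ give $D:=\frac{m-2}{m-1}\sigma_0-\kappa>0$. We apply Lemma \ref{lem:hess} with
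\[
\cW:=\{p_1,\dots,p_m\},\qquad\sigma(p_i):=\frac{m\sigma_0}{m-1}\,p_i\in\Sigma,\qquad\varepsilon:=D/4,
\]
and define the $f_i$ by \eqref{eq:global}. Note that $\sigma_i(p_i)=\sigma_0$. By symmetry, $\sum_i\nabla q_i(p_i)=0$ and $\frac1m\sum_iP_{p_i}=\frac{m-2}{m-1}I$. For small $\rho$ and $\|\xi\|=\rho$, it follows that
\[
\frac1m{\sum}_{i=1}^m\ip{\nabla q_i(p_i+\xi)}\xi\ge(D-2\varepsilon)\rho^2=\frac{D\rho^2}2.
\]
Thus \eqref{eq:T} holds with $c=D\rho^2/4$ for all large $k$. Proposition \ref{prop:trap} and Remark \ref{rem:enter} complete the proof. \qed

\section{Conclusion and future directions}

With Lipschitz smooth components, the limit found in \cite{qmm} can be a nondegenerate saddle point or maximizer, even when $f$ is $C^2$ and the step sizes are arbitrarily small. Uniform reshuffling and random initialization still exclude limits whose mean Hessian eigenvalue is at most $-\kappa_*L$. No fixed choice of the momentum parameters improves this constant uniformly in $m$.

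Our examples are worst-case constructions: by Proposition \ref{prop:c2}, some component must fail to be $C^2$ near the limit. Two questions remain open. First, Theorem \ref{thm:bound} controls the mean and the largest eigenvalue of $\nabla^2f(x^*)$, and we do not know the optimal bound for the smallest one. Second, Theorem \ref{thm:sharp}(i) fixes $\beta$ before $m$ grows. When $1-\beta$ is of order $1/m$ or smaller, our way of recovering $S_t$ from the iterate fails, and the threshold may be lower.

\appendix

\section{Proof of Proposition \ref{prop:trap}}\label{app:trap}

In this proof, the constants and the $o(1)$ terms depend only on $G,\Lambda,\rho,c,\xi^*$ and the parameters of the algorithm. They do not depend on the run. Set
\[
\xi_t:=z_t/\eta_t+A_t-\xi^*.
\]
Since $A_{t_K}=0$, we have $\|\xi_{t_K}\|\le\rho$.

\emph{Step 1: The rescaled recursion.} Suppose that $\|\xi_t\|\le\rho+1$, so that $z_t=\cO(\eta_t)$. Fix $r\ge1$. For $t-r\le s\le t$, the bound $\|d_s\|\le G$ and \eqref{eq:slow} give $\eta_s/\eta_t=1+o(1)$ and $\hat y_s=o(1)$ as $t\to\infty$. Hence $d_s=\bar g_s+o(1)$. Unrolling the recursions for $v_t$ and $V_t$ over $r$ steps yields
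\[
v_t/\eta_t+V_t=\beta^r(v_{t-r}/\eta_t+V_{t-r})+o(1).
\]
By \eqref{eq:slow}, the right-hand side has norm at most $2G\beta^r/(1-\beta)+o(1)$. Since $r$ is arbitrary, $v_t/\eta_t=-V_t+o(1)$. Therefore
\[
\hat y_t=\eta_t(\xi^*+w_t+\xi_t+o(1)).
\]
We also have $z_{t+1}/\eta_t=z_t/\eta_t-\bar g_t-Q_t(\hat y_t)$, and \eqref{eq:slow} gives $z_{t+1}/\eta_{t+1}=z_{t+1}/\eta_t+o(\eta_t)$. The homogeneity and Lipschitz continuity of $Q_t$ now imply
\begin{equation}\label{eq:xi}
\xi_{t+1}=\xi_t-\eta_t\big[Q_t(\xi^*+w_t+\xi_t)+o(1)\big]\qquad\text{whenever }\|\xi_t\|\le\rho+1.
\end{equation}

\emph{Step 2: One block.} Let $k\ge K$ and suppose that $\xi:=\xi_{t_k}$ satisfies $\|\xi\|\le\rho$. Let $\xi^+$ be the value of $\xi_t$ at the first time after $I_k$, and set $\Omega_k:=|I_k|\eta_{t_k}$. Then $\Omega_k\to0$, and $\eta_t=(1+o(1))\eta_{t_k}$ on $I_k$ by \eqref{eq:slow}. If $K_0$ is large, induction with \eqref{eq:xi} shows that $\xi^+$ and all $\xi_t$ with $t\in I_k$ lie within distance $C\Omega_k\le1$ of $\xi$. Summing \eqref{eq:xi} gives
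\[
\xi^+=\xi-\Omega_k[F(\xi)+o(1)],\qquad\text{where}\quad F(\xi):=\frac1{|I_k|}{\sum}_{t\in I_k}Q_t(\xi^*+w_t+\xi).
\]
If $\|\xi\|\le\rho-C\Omega_k$, then $\|\xi^+\|\le\rho$. Otherwise, $\xi$ is within distance $C\Omega_k$ of the sphere of radius $\rho$, and \eqref{eq:T} gives $\ip{F(\xi)}\xi\ge c-o(1)$. In this case,
\[
\|\xi^+\|^2\le\|\xi\|^2-\Omega_k(2c-o(1))\le\rho^2,
\]
provided that $K_0$ is large.

Induction over consecutive blocks shows that $\|\xi_t\|\le\rho+1$ for all $t\ge t_K$. Hence $z_t=\cO(\eta_t)$, and the remaining bounds follow from \eqref{eq:slow}. \qed

\section{Proof of Lemma \ref{lem:hess}}\label{app:hess}

The proof uses functions that are small in the $C^1$ norm but have a prescribed second derivative on a thin set. This idea is familiar from Lusin-type theorems such as \cite{alberti}. Here we combine it with Lagrange's identity in order to keep both the homogeneity and the exact bound on the Hessian.

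\emph{Step 1: Extending $\sigma$.} The map $\sigma$ induces a continuous map on the compact set $\{w/\|w\|:w\in\cW\}$. We extend it to the unit sphere of $E$ by Tietze's theorem and project its values onto the convex set $\Sigma$. We then multiply it by a factor slightly below one. Since $0$ is an interior point of $\Sigma$ in $E$, the values now lie in a compact subset of the interior. Finally, we approximate the result uniformly by a polynomial map $s:E\to E$ and average $\pi^{-1}s(\pi x)$ over all permutations $\pi$. This gives a polynomial map $\tilde\sigma:E\to E$ that commutes with permutations and satisfies, for all $i$,
\begin{equation}\label{eq:ext}
\max_{\|x\|=1}|\tilde\sigma_i(x)-\kappa|<1\qquad\text{and}\qquad\max_{w\in\cW}|\tilde\sigma_i(w/\|w\|)-\sigma_i(w)|\le\frac\varepsilon2.
\end{equation}

\emph{Step 2: A small function with Hessian close to $P_w$.} Let $\delta\in(0,1)$. Below, the implied constants depend only on $n$ and $\tilde\sigma$. For $i\ne l$, let $(r_{il},\vartheta_{il})$ be the polar coordinates of $(x_i,x_l)$. Consider the compact set of angles
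\[
Z:=\{\vartheta_{il}(w):w\in\cW,\ i\ne l,\ r_{il}(w)\ge\delta\|w\|\}.
\]
It has measure zero, because the polar angle is locally Lipschitz away from the origin. Hence there is a trigonometric polynomial $\varphi$ with $0\le\varphi\le1$, with $\varphi\ge1-\delta$ on $Z$, and with mean $\bar\varphi\le\delta$. Let $\psi$ be the trigonometric polynomial with mean zero and $\psi''=\varphi-\bar\varphi$. Since $\int_0^{2\pi}|\psi''|\le4\pi\delta$, we have $|\psi|+|\psi'|=\cO(\delta)$. Define
\[
\Psi(x):=\frac1{2\|x\|^2}{\sum}_{i\ne l}\,r_{il}^4\,\psi(\vartheta_{il}),
\]
where the sum runs over ordered pairs. Each summand, extended by zero where $r_{il}=0$, is $C^2$ and semialgebraic. Thus $\Psi$ is semialgebraic, $C^2$ away from $0$, invariant under permutations, and positively homogeneous of degree two.

The derivative of $\vartheta_{il}$ in a direction $h$ is $(x_ih_l-x_lh_i)/r_{il}^2$. On the unit sphere, all terms in the first two derivatives of $\Psi$ that do not contain $\psi''$ are $\cO(\delta)$. Hence $\Psi=\cO(\delta)$, $\nabla\Psi=\cO(\delta)$, and $\nabla^2\Psi=M(x)+\cO(\delta)$ there, where the symmetric operator $M(x)$ is given by
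\[
\ip{M(x)h}h=\frac12{\sum}_{i\ne l}\,\varphi(\vartheta_{il})(x_ih_l-x_lh_i)^2.
\]
For $\|x\|=1$, Lagrange's identity reads $\frac12\sum_{i\ne l}(x_ih_l-x_lh_i)^2=\ip{P_xh}h$. Therefore $0\preceq M(x)\preceq P_x$. Now let $x=w/\|w\|$ with $w\in\cW$. Each pair satisfies $\varphi(\vartheta_{il})\ge1-\delta$ or $r_{il}<\delta$, so $M(x)=P_w+\cO(\delta)$.

\emph{Step 3: The functions $q_i$.} Set $q_i(0):=0$ and
\[
q_i(x):=-\frac\kappa2\|x\|^2+\tilde\sigma_i(x/\|x\|)\,\Psi(x)\qquad\text{for }x\ne0.
\]
These functions have the required regularity and symmetry. They have the required mean because $\sum_i\tilde\sigma_i=0$. Their Hessians are constant along rays, and on the unit sphere
\[
\nabla^2q_i(x)=-\kappa I+\tilde\sigma_i(x)M(x)+\cO(\delta).
\]
The eigenvalues of $-\kappa I+\tilde\sigma_i(x)M(x)$ lie between $-\kappa$ and $\tilde\sigma_i(x)-\kappa$. By \eqref{eq:ext}, they lie in a compact subset of $(-1,1)$ that does not depend on $\delta$. Both Hessian estimates now follow from \eqref{eq:ext} and Step 2 by taking $\delta$ small. \qed

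\end{document}
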